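# How Sparse Is Sparse Generalized Canonical Correlation Analysis? Sharp Support Bounds and Exact Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse generalized canonical correlation analysis (GCCA) model of Cai et al. minimizes an $\ell_1$ norm subject to linear equations and the orthonormality of $\ell$ latent components. We determine how many nonzero coefficients its solutions have. For almost all data, the sparsest feasible point has one nonzero per equation. Every local minimizer attains this number when $\ell\le2$. In general a minimizer exceeds it by at most $(\ell-1)(\ell-2)/2$, and global minimizers attain this excess on open sets of data. For high-dimensional views we classify all support sizes that occur with positive probability. We then characterize the fixed column weights for which $\ell_1$ minimization almost surely returns a sparsest feasible point. Their smallest possible dynamic range is exactly $9^{\ell-2}$. Finally, for $\ell\ge8$, an $\ell_1$-optimal orthogonal rotation of a generic loading matrix has at least $2\ell-3$ zeros. This is sharp, although a rotation with $\ell(\ell-1)/2$ zeros always exists.

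## I. Introduction

Canonical correlation analysis (CCA) looks for correlated linear combinations of two sets of variables, and GCCA [1] does the same for several sets. When the variables are numerous, the combinations are readable only if most coefficients vanish. Chu et al. [2] therefore used the $\ell_1$ norm to select among solutions of CCA. Cai, Lv, Huo, Huang and Yang [3] carried this idea to several views. They minimize the $\ell_1$ norm of the coefficients subject to the normal equations of MAX-VAR GCCA, leaving the orthonormal latent representation free.

The sparsity of this model is measured experimentally in [3]. We ask what the model guarantees: *how many nonzero coefficients does a minimizer have, and is it a sparsest feasible point?*

For linear constraints the answer is classical. Some minimizer has at most one nonzero per equation, and in general position the minimizer is unique [4]. The representer theorems of Boyer et al. [5] extend this count to general convex regularizers and nonconvex data terms. They apply here after the latent representation is frozen, so they miss the zeros created by optimizing it. On the Stiefel manifold, Chen and Huang [6] study when a sparsity pattern meets the constraint transversally. Cui et al. [7] obtain sharp minima for sparse PCA by assuming, among other things, that no tangent direction preserves the support. The statistical theory of sparse GCCA [8] and of $\ell_1$ factor rotation [9], [10] starts from a sparse ground truth. To our knowledge, none of this work determines the support size of a minimizer, or decides whether one nonzero per equation is still enough.

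Our contributions are the following.

- We prove a support bound for all data and all basic local minimizers. It exceeds the number of equations by $\binom{\ell-1}{2}$.
- We show that the bound is sharp. For high-dimensional views we find every array of support sizes that occurs on a non-null set of data.
- We give a necessary and sufficient condition for column weights to remove the excess, and we find the least unequal such weights.
- We find the sharp number of zeros produced by $\ell_1$ rotation when $\ell\ge8$.

Section II recalls the model. Section III states the results, Section IV gives examples, and Section V concludes. All proofs are in the appendix.

## II. Brief Review of GCCA and Sparse GCCA

### A. Generalized canonical correlation analysis

Let $X_j\in\mathbb R^{n_j\times m}$, $j=1,\dots,J$, be views of $m$ samples, and let $\ell\le m$. We call the rows of $X_j$ *features* and regard them as vectors in $\mathbb R^m$. MAX-VAR GCCA minimizes $\sum_j\|Z-X_j^TW_j\|_F^2$ over $W_j\in\mathbb R^{n_j\times\ell}$ and $Z\in\mathbb R^{m\times\ell}$ with $Z^TZ=I_\ell$.

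Let $X_j=P_j\Sigma_jQ_j^T$ be a reduced SVD, of rank $r_j$. The normal equations for $W_j$ are $A_jW_j+B_jZ=0$, where $A_j=P_j^T$ and $B_j=-\Sigma_j^{-1}Q_j^T$. After multiplication by an invertible matrix they read
$$X_j^TW_j=Z\ \ \text{if } r_j=m,\qquad W_j=D_jZ\ \ \text{if } r_j=n_j,\tag{1}$$
where $D_j=(X_jX_j^T)^{-1}X_j$.

### B. The sparse model

Put $n=\sum_jn_j$, $r=\sum_jr_j$ and $A=\operatorname{diag}(A_1,\dots,A_J)$. Stack the $B_j$ into $B$ and the $W_j$ into $W$. Write $w_i$, $z_i$ and $w_{ji}$ for the $i$th columns of $W$, $Z$ and $W_j$. For weights $\gamma_1\ge\dots\ge\gamma_\ell>0$, consider
$$\min\ F(W)=\sum_{i=1}^\ell\gamma_i\|w_i\|_1\quad\text{s.t.}\quad AW+BZ=0,\quad Z^TZ=I_\ell.\tag{2}$$
The model of [3] has all $\gamma_i=1$.

A feasible point is *basic* if, for each $i$, the columns of $A$ indexed by $T_i=\operatorname{supp}w_i$ are independent. For fixed $Z$, problem (2) splits into linear programs, so a basic global minimizer always exists. This gives the classical bound $\|W\|_0\le r\ell$, where $\|\cdot\|_0$ counts nonzero entries.

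Define
$$d_i=\|w_i\|_0-(r-m),\qquad s^*=\ell(r-m)+\binom{\ell+1}{2}.$$
If $B$ is injective, then $s^*$ is the number of equations left on $W$ after $Z$ is eliminated.

By *generic data* we mean that $n\ge m$ and that $(X_1,\dots,X_J)$ avoids a Lebesgue null set. In particular, $r_j=\min(n_j,m)$. If the data and $Z$ are both required to be centered, everything below applies in the hyperplane $\mathbf 1^\perp$, with $m-1$ in place of $m$.

## III. Sparse GCCA: Support Bounds and Exact Weights

### A. The support of a minimizer

We begin with optimality conditions. Multipliers also appear in [3, Lemma 1]. Our arguments need the further fact that the multiplier of $Z^TZ=I_\ell$ is symmetric.

**Lemma 1.** *At every local minimizer $(W,Z)$ of (2) there are $\Lambda=(\lambda_1,\dots,\lambda_\ell)$ and a symmetric matrix $M$ such that*
$$A^T\lambda_i\in\gamma_i\,\partial\|w_i\|_1,\qquad B^T\Lambda+ZM=0.\tag{3}$$
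*Suppose a feasible point satisfies (3) with $M$ symmetric, and put $\nu_i=\|w_i\|_1$. Then*
$$M_{ik}=\langle w_i,A^T\lambda_k\rangle,\qquad M_{ii}=\gamma_i\nu_i,\qquad |M_{ik}|\le\min(\gamma_k\nu_i,\gamma_i\nu_k).\tag{4}$$
*Moreover, every feasible $(W',Z+\Delta)$ satisfies*
$$F(W')-F(W)=\big[F(W')-\langle A^T\Lambda,W'\rangle\big]-\tfrac12\operatorname{tr}(\Delta M\Delta^T).\tag{5}$$

**Remark.** We call the bracket in (5) the *slack*. It is nonnegative, and it vanishes when $W'$ has the sign pattern of $W$. If $M$ is positive definite, any motion of $Z$ that keeps this pattern lowers the cost. The bounds (4) force $M\succeq0$ when $\ell\le2$, but for equal weights they allow negative eigenvalues when $\ell\ge3$.

**Lemma 2.** *The following hold for generic data.*

*(a) $B$ is injective. For every $\lambda$, the columns of $A$ at which $|A^T\lambda|=1$ are independent. In particular, every local minimizer is basic.*

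*(b) For every $\ell\le m$ and every pattern $T$, zero is a regular value of $(W,Z)\mapsto AW+BZ$ on $\{\operatorname{supp}W\subseteq T\}\times\{Z^TZ=I_\ell\}$.*

*(c) The least value of $\|W\|_0$ on the feasible set is $s^*$. Every feasible point satisfies*
$$\sum_{i\in S}d_i\ge\binom{|S|+1}{2}\qquad\text{for all }S\subseteq\{1,\dots,\ell\}.\tag{6}$$

**Theorem 1.** *Let the data and the weights be arbitrary. At a basic local minimizer of (2), every nonzero column has $d_i\le\ell$, and at most one nonzero column has $d_i=\ell$. Consequently, for generic data, every local minimizer satisfies*
$$s^*\le\|W\|_0\le s^*+\binom{\ell-1}{2}.\tag{7}$$

Thus, for generic data and $\ell\le2$, every local $\ell_1$ minimizer is a global $\ell_0$ minimizer. The next theorem shows that we have found all the restrictions on support sizes.

**Theorem 2.** *Let all $\gamma_i=1$, $m>\ell$ and $n_j\ge m\ell$. Given integers $s_{ji}$, put $d_i=\sum_js_{ji}-(J-1)m$. The following are equivalent.*

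1. *On a non-null set of data, some local minimizer has $\|w_{ji}\|_0=s_{ji}$ for all $j,i$.*
2. *All $s_{ji}\le m$, condition (6) holds, and $d_i\le\ell$ for all $i$, with equality at most once.*
3. *On a nonempty open set of data, every global minimizer has $\|w_{ji}\|_0=s_{ji}$ for all $j,i$, up to the order of the columns.*

**Remark.** Raising $d=(1,2,\dots,\ell)$ one unit at a time to $(\ell-1,\dots,\ell-1,\ell)$ shows that every value in (7) occurs. At the lower end, (6) is Landau's condition [11] for $(d_i-1)$ to be the score sequence of a tournament.

### B. Weights that give a sparsest solution

Call $\gamma$ *exact* if, in all dimensions and for generic data, every global minimizer of (2) has $s^*$ nonzeros. Define the symmetric matrix $\Gamma$ by
$$\Gamma_{ii}=\gamma_i,\qquad\Gamma_{ik}=-\min(\gamma_i,\gamma_k)\quad(i\ne k).$$

**Theorem 3.** *The weights are exact if and only if $\Gamma\succeq0$. More precisely:*

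*(a) If $\Gamma\succeq0$ and the data are generic, then $\|W\|_0=s^*$ at every global minimizer, and at every local minimizer with $\|w_1\|_1\le\dots\le\|w_\ell\|_1$.*

*(b) If $\Gamma\not\succeq0$, $m>\ell$ and $n_j\ge m\ell$, then on a nonempty open set of data every global minimizer has $\|W\|_0=s^*+1$.*

**Corollary 1.** *For $\ell\ge3$, the least value of $\gamma_1/\gamma_\ell$ among exact weights is $9^{\ell-2}$. It is attained only when the successive ratios $\gamma_i/\gamma_{i+1}$ are $3,9,\dots,9,3$. Geometric weights $\gamma_i=\rho^{-i}$, $\rho\ge1$, are exact for every $\ell$ if and only if $\rho\ge9$.*

### C. Sparse GCCA with a fixed latent subspace

A simplified model in [3] fixes $Z$ at the leading MAX-VAR eigenvectors. The MAX-VAR objective is unchanged by $(W,Z)\mapsto(WQ,ZQ)$ for orthogonal $Q$, so it is natural to fix only their span. If the views have full row rank and $D\in\mathbb R^{n\times\ell}$ is a MAX-VAR coefficient matrix, this gives
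$$\min_{Q\in O(\ell)}\|DQ\|_1,\tag{8}$$
with the entrywise norm. This is also Jennrich's $\ell_1$ rotation criterion [9]. A QR decomposition always provides a rotation with $\binom\ell2$ zeros, but the $\ell_1$ criterion guarantees only linearly many.

**Theorem 4.** *Let $n\ge\ell\ge8$. For almost every $D$, every local minimizer $Q$ of (8) gives at least $2\ell-3$ zeros in $DQ$. If $n\ge2\ell^2$, then for a nonempty open set of matrices $D$, every global minimizer gives exactly $2\ell-3$ zeros.*

## IV. Examples

### A. Seven nonzeros for six equations

**Settings.** Let $J=1$, $m=4$, $\ell=3$, with all $\gamma_i=1$. Put
$$h_1=(0,1,-1,3),\quad h_2=(-1,0,1,3),\quad h_3=(1,-1,0,3),\quad g=(3,4,0,0).$$
For small $\eta>0$, take the seven features
$$e_1+\eta h_1,\quad e_1+\eta g,\quad e_1-\eta(h_1+g),\quad e_2\pm\eta h_2,\quad e_3\pm\eta h_3.$$
The constraints are the six equations $W^TXX^TW=I_3$.

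**Results.** This is the construction used for Theorem 3(b), with $M_{ii}=1$ and $M_{ik}=-3/4$. Here $H=(h_1,h_2,h_3)$ has $\operatorname{tr}(HMH^T)=33-36<0$. The minimizer is unique up to the signs and order of its columns. They average the three groups of features, so all seven features are used. The minimizer lies on a feasible curve of constant support along which the cost is $3+\frac32t^2+O(t^3)$. In particular, it is not a sharp minimum. For generic nearby data, the weights $(9,3,1)$ give six nonzeros.

### B. The synthetic data of [3]

**Settings.** There are three views with $42000$ features in total, of which $15000$ carry signal. The noise is Gaussian and there are $m=50$ training samples. We take $\ell=1$ and do not center.

**Results.** By Theorem 1, almost surely every local minimizer has exactly $2\cdot50+1=101$ nonzeros, whatever the signal. The classical bound is $150$. The sparsity level of an exact minimizer is therefore fixed by the dimensions, and is not by itself evidence of sparse structure in the data.

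## V. Conclusion

Under the orthogonality constraint of sparse GCCA, one nonzero per equation suffices for one or two components and can fail from three components on. The largest excess is $\binom{\ell-1}{2}$, and column weights remove it exactly when $\Gamma\succeq0$. These results describe minimizers and do not address the cost of computing them. We have not determined the sharp count in Theorem 4 for $4\le\ell\le7$.

## Appendix

We first quote two standard results.

**Lemma 3** ([12, Theorem 6.1.1]). *Let $f$ be a finite convex function and $h$ a $C^1$ map. If $x$ locally minimizes $f$ on $\{h=0\}$ and $h'(x)$ is onto, then $h'(x)^T\lambda\in\partial f(x)$ for some $\lambda$.*

**Lemma 4** ([13, Chapter 2, §3]). *If zero is a regular value of a smooth map $h:\mathcal P\times\mathcal M\to\mathbb R^k$, then it is a regular value of $h(p,\cdot)$ for almost every $p\in\mathcal P$.*

### Proof of Lemma 1

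The constraint map $(W,Z)\mapsto(AW+BZ,Z^TZ-I)$ has a symmetric second component. Its derivative is onto $\mathbb R^{r\times\ell}\times\mathrm{Sym}_\ell$, because $A$ has full row rank and $Z$ has full column rank. Lemma 3 gives (3).

Multiplying the second relation in (3) by $Z^T$ gives $M=W^TA^T\Lambda$. Together with $\|A^T\lambda_k\|_\infty\le\gamma_k$ and symmetry, this proves (4). Since $Z^T\Delta+\Delta^TZ=-\Delta^T\Delta$,
$$\langle A^T\Lambda,W'\rangle=\langle ZM,Z+\Delta\rangle=\operatorname{tr}M-\tfrac12\operatorname{tr}(\Delta M\Delta^T).$$
Finally $\operatorname{tr}M=F(W)$, which proves (5). ∎

### Proof of Lemma 2

Use the forms (1). The map $X_j\mapsto D_j$ is a smooth involution on matrices of full row rank, so it preserves null sets. We may thus parametrize view $j$ by $X_j$ if $n_j\ge m$, and by $D_j$ otherwise.

(a) Either $B$ contains a block $-I_m$, or it is a generic $n\times m$ matrix. In both cases it is injective. If $n_j<m$, then $A_j=I$. If $n_j\ge m$, then generically any $m$ features are independent, and no $m+1$ distinct features, with any signs, lie on an affine hyperplane. This is the general position argument of [4], and it gives the second claim. The third follows from (3).

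(b) Let $(W,Z)$ be feasible. The matrix $Z$ has full column rank, and so does $W_j$ when $X_j^TW_j=Z$. Hence varying $X_j$ or $D_j$ moves the $j$th constraint in any direction. Apply Lemma 4 to each of the finitely many patterns.

(c) The columns in $S$ form a feasible point with $|S|$ components. By (b), the feasible points with their pattern form a manifold of dimension
$$\sum_{i\in S}|T_i|+m|S|-\binom{|S|+1}{2}-r|S|=\sum_{i\in S}d_i-\binom{|S|+1}{2}.\tag{9}$$
This proves (6), and so $\|W\|_0\ge s^*$.

Conversely, let $T_i$ index $r-m+i$ independent columns of $A$. The space $\{z:Bz\in\operatorname{range}A_{T_i}\}$ has dimension at least $i$. It therefore contains a unit vector $z_i$ orthogonal to $z_1,\dots,z_{i-1}$. This produces a feasible point with at most $s^*$ nonzeros. ∎

### Proof of Theorem 1

Put $L_i=\{z:Bz\in\operatorname{range}A_{T_i}\}$. Since the point is basic, $\dim L_i\ge d_i$. Also, each $z\in L_i$ determines linearly a unique $w$ supported in $T_i$ with $Aw+Bz=0$. Small motions of $z_i$ in $L_i$ therefore keep the signs of $w_i$. By (5) and local minimality,
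$$\operatorname{tr}(\Delta M\Delta^T)\le0\quad\text{for all small $\Delta$ with $\Delta_i\in L_i$ and $Z+\Delta$ orthonormal.}\tag{10}$$

Let $w_i\ne0$, so that $M_{ii}>0$. If a nonzero $v\in L_i$ had $Z^Tv=0$, rotating $z_i$ towards $v$ would violate (10). Thus $Z^T$ is injective on $L_i$, and $d_i\le\ell$.

Suppose that two nonzero columns have $d_i=d_k=\ell$. Then $Z^T$ maps both $L_i$ and $L_k$ onto $\mathbb R^\ell$. Choose $v_i\in L_i$ and $v_k\in L_k$ with $Z^Tv_i=e_k$ and $Z^Tv_k=e_i$. For small $s$, put
$$z_i'=\frac{z_i+sv_i}{\|z_i+sv_i\|},\qquad z_k'=\frac{z_k+tv_k}{\|z_k+tv_k\|},\qquad t=\frac{-s}{1+s\langle v_i,v_k\rangle}.$$
With the other columns unchanged, this is an orthonormal frame.

By (4), $M_{ik}^2\le M_{ii}M_{kk}$, so the $\{i,k\}$ block of $M$ is positive semidefinite. Hence (10) forces
$$M_{ii}z_i'+M_{ik}z_k'=M_{ii}z_i+M_{ik}z_k.$$
Taking the inner product with $z_i'$ gives
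$$M_{ii}\sqrt{1+s^2\|v_i\|^2}=M_{ii}+sM_{ik}$$
for all small $s$. The left side is not affine in $s$, a contradiction.

For generic data, every local minimizer is basic, and it has no zero column because $B$ is injective. Therefore
$$\sum_id_i\le\ell+(\ell-1)^2=\binom{\ell+1}{2}+\binom{\ell-1}{2}.$$
With Lemma 2(c), this is (7). ∎

### Constructing data with a prescribed minimizer

Let $E=(e_1,\dots,e_\ell)\in\mathbb R^{m\times\ell}$. For a symmetric matrix $M$ and subspaces $L_i\subseteq\mathbb R^m$ with $e_i\in L_i$, write
$$\mathcal L=\{\Delta:\Delta_i\in L_i\text{ for all }i\},\qquad\Phi(\Delta)=E^T\Delta+\Delta^TE,\qquad q(\Delta)=\operatorname{tr}(\Delta M\Delta^T).$$
We call $(M,L_1,\dots,L_\ell)$ a *template* if:

- (T1) $M_{ii}=\gamma_i$, and $|M_{ik}|<\min(\gamma_i,\gamma_k)$ for $i\ne k$;
- (T2) $\Phi$ maps $\mathcal L$ onto $\mathrm{Sym}_\ell$;
- (T3) $q$ is negative definite on $\mathcal L\cap\ker\Phi$.

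Under (T2), the space $\mathcal L\cap\ker\Phi$ depends continuously on the $L_i$. Hence (T2) and (T3) together survive small perturbations of $M$ and the $L_i$.

**Lemma 5.** *Assume (T3) and let $c>0$. Every orthonormal $E+\Delta$ with $\Delta\ne0$ sufficiently small satisfies $q(\Delta)<c\operatorname{dist}(\Delta,\mathcal L)$.*

*Proof.* Otherwise take counterexamples $\Delta\to0$. Both $\operatorname{dist}(\Delta,\mathcal L)$ and $\Phi(\Delta)=-\Delta^T\Delta$ are $O(\|\Delta\|_F^2)$. A limit point of $\Delta/\|\Delta\|_F$ then lies in $\mathcal L\cap\ker\Phi$ and has $q\ge0$. This contradicts (T3). ∎

**Lemma 6.** *Take a template and integers $s_{ji}\le m$ with $\sum_j(m-s_{ji})=m-\dim L_i$. Let $n_j\ge m\ell$. On a nonempty open set of data, every global minimizer of (2) has $\|w_{ji}\|_0=s_{ji}$, up to permuting columns of equal weight.*

*Proof.* **Step 1: the data.** Split $L_i^\perp$ into a direct sum of subspaces of dimensions $m-s_{ji}$, and let $L_{ji}$ be their orthogonal complements. Then $\dim L_{ji}=s_{ji}$ and $\bigcap_jL_{ji}=L_i$.

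Put $\nu_i=1+\varepsilon(\gamma_1-\gamma_i)$ and change $M_{ii}$ to $\gamma_i\nu_i$. Here $\varepsilon>0$ is fixed, and small enough to keep (T3). Let $y_i=EMe_i/\gamma_i$. Then $\langle y_i,e_i\rangle=\nu_i$ and $|\langle y_i,e_k\rangle|<1$ for $k\ne i$.

In $L_{ji}\cap y_i^\perp$, fix a full-dimensional simplex with centroid zero. It has $s_{ji}$ vertices $v$. For $\eta>0$, *cluster $i$* of view $j$ consists of the features
$$(e_i+\eta v)/\nu_i.$$
They form a basis of $L_{ji}$. At least $m-s_{j1}$ features of the view remain. Choose them with norm at most $\eta$ so that $X_j$ has rank $m$.

Let $w_{ji}^0$ equal $\nu_i/s_{ji}$ on cluster $i$ and zero elsewhere. Then $X_j^TW_j^0=E$ and $F(W^0)=J\sum_i\gamma_i\nu_i$.

**Step 2: optimality near $E$.** We have $\langle y_i,x\rangle=1$ for $x$ in cluster $i$. For small $\eta$, every other feature has $|\langle y_i,x\rangle|\le1-c_0$, with $c_0>0$ independent of $\eta$. Thus (3) holds at $(W^0,E)$, with $A_j=X_j^T$, $B_j=-I$, $\Lambda_j=EM$ and symmetric multiplier $JM$.

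Let $(W,E+\Delta)$ be feasible, and let $\xi$ be the $\ell_1$ mass of $W$ outside $\operatorname{supp}W^0$. By (5),
$$F(W)-F(W^0)\ge c_0\gamma_\ell\,\xi-\tfrac J2\,q(\Delta).$$
The features are bounded, so $\operatorname{dist}(\Delta_i,L_{ji})=O(\xi)$ for every $j$. Hence $\operatorname{dist}(\Delta,\mathcal L)\le C\xi$, with $C$ independent of $\eta$.

By Lemma 5, there is a neighborhood of $E$, independent of $\eta$, in which $F(W)\le F(W^0)$ forces $\Delta=0$. It then forces $\xi=0$, and so $W=W^0$.

**Step 3: global optimality.** Take global minimizers as $\eta\to0$. Their coefficients are bounded. The features of cluster $k$ tend to $e_k/\nu_k$, and the remaining features tend to zero. Thus every limit point of $Z$ has the form $EQ$ with $Q\in O(\ell)$. Along the corresponding sequence, $\|w_{ji}\|_1\ge\sum_k\nu_k|Q_{ki}|-o(1)$. Therefore
$$\sum_i\gamma_i\nu_i\ge\sum_{i,k}\gamma_i\nu_k|Q_{ki}|\ge\sum_{i,k}\gamma_i\nu_kQ_{ki}^2=\sum_i\gamma_i\nu_i+\frac\varepsilon2\sum_{i,k}(\gamma_i-\gamma_k)^2Q_{ki}^2.$$
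So $Q$ is a signed permutation that preserves the weights, which is a symmetry of (2). By Step 2, for small $\eta$ the point $(W^0,E)$ is the only global minimizer up to these symmetries. Fix such an $\eta$.

**Step 4: stability.** The multipliers at $(W^0,E)$ are unique. Indeed, the difference $(\Lambda',M')$ of two of them satisfies $\lambda'_{ji}\perp L_{ji}$ and $\sum_j\Lambda_j'=EM'$. Hence $\langle M',\Phi(\Delta)\rangle=0$ on $\mathcal L$, and (T2) gives $M'=0$. For each $i$ the spaces $L_{ji}^\perp$ form a direct sum, so $\Lambda'=0$.

Now take any sequence of data converging to the constructed data, together with global minimizers. Since each $X_j$ has rank $m$, the point $(W^0,E)$ is a limit of feasible points of the perturbed problems. So the minimizers are bounded and, after applying symmetries, converge to $(W^0,E)$.

Their multipliers are bounded, because $\|X_j\lambda_{ji}\|_\infty\le\gamma_i$. Every limit point of the multipliers satisfies (3), so they converge to the multipliers of Step 2. These satisfy $|X_j\lambda_{ji}|<\gamma_i$ outside $\operatorname{supp}w_{ji}^0$. Hence the minimizers eventually vanish outside $\operatorname{supp}W^0$. By convergence they are eventually nonzero on it. The support is therefore constant on a neighborhood of the constructed data. ∎

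### Proof of Theorem 2

Clearly 3 implies 1. By Lemma 2 and Theorem 1, 1 implies 2. To show that 2 implies 3, it suffices by Lemma 6 to find a template with $\dim L_i=d_i$.

**The largest profile.** First let $d=(\ell,\ell-1,\dots,\ell-1)$. Choose distinct $\theta_i\in(0,\pi/2)$, and put $\alpha=(\cos\theta_i)_i$ and $\beta=(\sin\theta_i)_i$. Set
$$M=(1+\varepsilon)(\alpha\alpha^T+\beta\beta^T)-\varepsilon I.\tag{11}$$
Its diagonal entries are $1$ and its other entries are $(1+\varepsilon)\cos(\theta_i-\theta_k)$. So (T1) holds for small $\varepsilon>0$. With $\tau^2=(1+\varepsilon)/\varepsilon$, let
$$L_i=\mathbb Re_i\oplus\big\{E\omega+\tau\langle\beta,\omega\rangle e_m:\ \omega\in\mathbb R^\ell,\ \omega_i=0,\ \text{and }\langle\alpha,\omega\rangle=0\text{ if }i\ge2\big\}.$$
These spaces have the required dimensions.

An element of $\mathcal L\cap\ker\Phi$ has the form $\Delta=E\Omega+\tau e_m\beta^T\Omega$, where $\Omega$ is skew and $\Omega^T\alpha$ is supported on the first coordinate. Since $\Omega^T\alpha\perp\alpha$ and $\alpha_1\ne0$, the last condition is equivalent to $\Omega\alpha=0$. The kernel thus has dimension $\binom{\ell-1}{2}=\dim\mathcal L-\binom{\ell+1}{2}$. This proves (T2).

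The vector $\Omega^T\beta$ is orthogonal to both $\alpha$ and $\beta$. Hence
$$q(\Delta)=(1+\varepsilon)\|\Omega\beta\|^2-\varepsilon\|\Omega\|_F^2-\varepsilon\tau^2\|\Omega\beta\|^2=-\varepsilon\|\Omega\|_F^2,$$
which proves (T3).

**Other profiles.** Reorder the columns so that $d\le(\ell,\ell-1,\dots,\ell-1)$. By (6), each $d_i\ge1$. Choose a basis $e_i,b_{i2},b_{i3},\dots$ of each $L_i$ above, and let $L_i'$ be the span of its first $d_i$ vectors. For all small perturbations of the $b$'s, (T3) holds for the $L_i$, and hence for the $L_i'$.

Condition (T2) for the $L_i'$ says that one of finitely many polynomials in the $b$'s is nonzero. If it holds for one choice of the $b$'s, it holds on a dense set, and the proof is complete.

To find such a choice, note that a family of pairs $\{i,k\}$ with union $S$ has at most $\binom{|S|}{2}$ members. By (6), this is at most $\sum_{i\in S}(d_i-1)$. Hall's marriage theorem therefore assigns every pair to one of its two elements so that $i$ receives at most $d_i-1$ pairs. When $\{i,k\}$ is assigned to $i$, include $e_k$ among $b_{i2},\dots,b_{id_i}$. The image of $\Phi$ then contains every matrix $e_ie_k^T+e_ke_i^T$. ∎

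### Proof of Theorem 3

(a) Theorem 1 covers $\ell\le2$, so let $\ell\ge3$. At a global minimizer, exchanging two columns shows that $\gamma_i>\gamma_k$ implies $\nu_i\le\nu_k$. After sorting columns of equal weight, we may assume in both cases that $0<\nu_1\le\dots\le\nu_\ell$.

By (4), for $i<k$,
$$|M_{ik}|\le\gamma_k\nu_i\le\gamma_k\sqrt{\nu_i\nu_k}.\tag{12}$$
For $x\in\mathbb R^\ell$, put $\tilde x_i=\sqrt{\nu_i}\,|x_i|$. Then
$$x^TMx\ge\tilde x^T\Gamma\tilde x\ge0.\tag{13}$$
By (10), every nearby feasible point $(W',Z+\Delta)$ with the support of $W$ has $\Delta M=0$. We claim that $\Delta=0$. Then $W'=W$, since the point is basic. The manifold in (9) therefore has dimension zero, which means $\|W\|_0=s^*$.

The claim is clear if $M$ is nonsingular. Otherwise let $Mx=0$ with $x\ne0$. Then $\Gamma\tilde x=0$. The off-diagonal entries of $\Gamma$ are negative, so no entry of $x$ vanishes. It follows that $\ker M$ is a line, and $\Delta=vx^T$. Here $v\in\bigcap_iL_i$, with $L_i$ as in the proof of Theorem 1.

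Change the signs of columns so that $x>0$. Equality in (13), together with (12), gives $M_{ik}=-\gamma_k\nu_i$ for $i<k$. By (4),
$$A^T\lambda_k=-\gamma_k\operatorname{sign}(w_i)\quad\text{on }T_i\qquad(i<k).$$
So any two columns of $W$ have opposite signs on their common support, and $T_1\cap T_2\cap T_3=\emptyset$. Also $|A^T\lambda_\ell|=\gamma_\ell$ on $\bigcup_iT_i$, so these columns of $A$ are independent by Lemma 2(a). Consequently
$$Bv\in\bigcap_i\operatorname{range}A_{T_i}=\{0\}.$$
Thus $v=0$, which proves the claim.

(b) We have $\ell\ge3$, because $\Gamma\succeq0$ when $\ell\le2$. Choose $u$ with $u^T\Gamma u<0$. Shrinking the off-diagonal entries of $\Gamma$ slightly gives a matrix $M$ that satisfies (T1) and $u^TMu<0$.

Reading $i\pm1$ cyclically in $\{1,\dots,\ell\}$, put
$$h_i=e_{i+1}-e_{i-1}+\tau u_ie_m.$$
Let $L_i$ be spanned by $e_i$, $h_i$, and those $e_k$ for which $k<i$ is not a cyclic neighbor of $i$. Add $e_2$ to the generators of $L_1$. Then $\dim\mathcal L=\binom{\ell+1}{2}+1$.

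Let $\Delta\in\mathcal L\cap\ker\Phi$, so that $E^T\Delta$ is skew. In $\Delta_i$, the coefficients of $e_i$ and of the non-neighbors must vanish. Skewness on the pairs $\{2,3\},\dots,\{\ell,1\}$ makes the coefficients of all the $h_i$ equal. The pair $\{1,2\}$ then removes the extra generator.

So the kernel is spanned by $H=(h_1,\dots,h_\ell)$, which gives (T2). Moreover $q(H)=\text{const}+\tau^2u^TMu$, which is negative for large $\tau$. Apply Lemma 6 with $s_{1i}=\dim L_i$ and $s_{ji}=m$ for $j\ge2$. ∎

### Proof of Corollary 1

Eliminate the indices of $\Gamma$ in the order $\ell,\ell-1,\dots,2$. Let $\Gamma^{(k)}$ be its leading $k\times k$ block. The successive Schur complements are $\Gamma^{(k)}-a_k\mathbf 1\mathbf 1^T$, where $a_\ell=0$ and
$$a_{k-1}=a_k+\frac{(\gamma_k+a_k)^2}{\gamma_k-a_k}=9a_k+\frac{(\gamma_k-3a_k)^2}{\gamma_k-a_k}.$$
The off-diagonal entries stay negative while the pivots are positive. Hence $\Gamma\succeq0$ exactly when $\gamma_k>a_k$ for $k\ge2$ and $\gamma_1\ge a_1$.

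Since $a_{\ell-1}=\gamma_\ell$, exact weights satisfy $\gamma_1\ge a_1\ge9^{\ell-2}\gamma_\ell$. Equality holds precisely when $\gamma_1=a_1$ and $\gamma_k=3a_k$ for $2\le k\le\ell-1$. These weights meet the pivot conditions and have the stated ratios.

For geometric weights, exactness for all $\ell$ gives $\rho^{\ell-1}\ge9^{\ell-2}$ for all $\ell$, so $\rho\ge9$. Conversely, rescale $\Gamma$ to have unit diagonal. Its other entries become $-\rho^{-|i-k|/2}$, and for $\rho\ge9$ this matrix is diagonally dominant. ∎

### Proof of Theorem 4

Problem (8) is (2) with $m=\ell$, $A=I$, $B=-D$ and all $\gamma_i=1$. This is the case of $n$ views with one feature each, so Lemmas 1 and 2 apply.

**Lower bound.** Let $D$ be generic, and let $W=DQ$ be a local minimizer with $\kappa$ zeros. By Lemma 2(b), the map sending $Q'\in O(\ell)$ to these $\kappa$ entries of $DQ'$ is a submersion at $Q$.

By (10), the form $\Omega\mapsto\operatorname{tr}(\Omega M\Omega^T)$ is then nonpositive on a subspace of codimension $\kappa$ in the skew matrices. Let $\mu_1\ge\dots\ge\mu_\ell$ be the eigenvalues of $M$. In an eigenbasis the form is $\sum_{a<b}(\mu_a+\mu_b)\Omega_{ab}^2$. Therefore
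$$\kappa\ge N:=\#\{a<b:\mu_a+\mu_b>0\}.$$

We claim that $M$ has rank at least two. Otherwise, (4) and sign changes give $M=\nu\mathbf 1\mathbf 1^T$ with all $\nu_i=\nu$. Then $\lambda_k=\operatorname{sign}(w_i)$ on $T_i$ for all $i,k$. Since $D$ has no zero row, all the $\lambda_k$ equal one sign vector $\sigma$.

By the submersion property, the open set on which every column of $DQ'$ has sign vector $\sigma$ contains points arbitrarily near $Q$. We can choose them with $Q'\mathbf 1\ne Q\mathbf 1$. Their slack is zero, so (5) shows that they have lower cost. This proves the claim.

By (4), $M_{ik}^2\le M_{ii}M_{kk}$, and so
$$\mu_1<\|M\|_F\le\operatorname{tr}M.\tag{14}$$
In particular $\mu_2+\dots+\mu_\ell>0$. We now pair indices, a device familiar from the Manickam–Miklós–Singhi problem on nonnegative sums [14].

Suppose that $\mu_a+\mu_{\ell+2-a}>0$ for some $2\le a\le(\ell+1)/2$. Counting the pairs $x<y$ with $x\le a$ and $y\le\ell+2-a$ gives
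$$N\ge\binom a2+a(\ell+2-2a)=2\ell-3+\tfrac12(a-2)(2\ell-3a-3).$$
The last term is nonnegative for $\ell\ge8$.

If there is no such $a$, then $\ell=2h$ with $h\ge4$, and $\mu_{h+1}>0$. Some $a\le h-1$ has $\mu_a+\mu_{\ell+1-a}>0$. Otherwise $\operatorname{tr}M\le2\mu_h<\|M\|_F$, contrary to (14). Count the pairs within $\{1,\dots,h+1\}$, and those with $x\le a$ and $h+2\le y\le\ell+1-a$. This gives
$$N\ge\binom{h+1}{2}+a(h-a)\ge\binom{h+1}{2}+h-1\ge4h-3=2\ell-3.$$

**A template with $m=\ell$.** Take $M$ from (11) and let $U=\operatorname{span}(\alpha,\beta)$. Choose $u,v\in U$ with $(u_1,u_2)=(1,0)$ and $(v_1,v_2)=(0,1)$. Put $L_1=\mathbb R^\ell$, $L_2=u^\perp$, and
$$L_i=\mathbb Re_i\oplus\{\omega\in U^\perp:\omega_i=0\}\qquad(i\ge3).$$
The codimensions sum to $2\ell-3$.

Let $\Omega\in\mathcal L$ be skew. The vector $\Omega^Tu$ is supported on $\{1\}$ and orthogonal to $u$, so it vanishes. The vector $\Omega^Tv$ is supported on $\{1,2\}$ and orthogonal to $u$ and $v$, so it vanishes too.

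Thus $\mathcal L\cap\ker\Phi$ consists of the skew matrices that annihilate $U$. Its dimension is $\binom{\ell-2}{2}=\dim\mathcal L-\binom{\ell+1}{2}$, and $q=-\varepsilon\|\Omega\|_F^2$ on it. So we have a template.

Let $\mathcal A_i$ be a basis of $L_i^\perp$. After a small perturbation within $e_i^\perp$, each $a\in\mathcal A_i$ vanishes only in coordinate $i$.

**The matrix $D$.** Row $k$ of $M$ lies in the relative interior of the cube $\{x\in[-1,1]^\ell:x_k=1\}$. Steinitz's theorem states that an interior point of the convex hull of a set in $\mathbb R^d$ is interior to the hull of at most $2d$ of its points. Let $S_k$ be such a set of at most $2\ell-2$ vertices of this cube.

For small $\delta,\eta>0$, give $D$ the rows
$$\delta a\quad(a\in\mathcal A_i,\ i\le\ell),\qquad t_{k\sigma}(e_k+\eta\sigma)\quad(\sigma\in S_k,\ k\le\ell),$$
with $t_{k\sigma}>0$. Then $D$ has exactly $2\ell-3$ zeros and fewer than $2\ell^2$ rows. Splitting a row of the second kind into two halves does not change (8), so any $n\ge2\ell^2$ is possible.

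With $\Lambda=\operatorname{sign}(D)$, condition (3) at $Q=I$ becomes
$$\sum_{k,\sigma}t_{k\sigma}(e_k+\eta\sigma)\sigma^T+\delta\sum_aa\operatorname{sign}(a)^T=M.$$
At $\eta=\delta=0$, the left side is a surjective linear function of $t$, and there is a positive solution with $\sum_\sigma t_{k\sigma}=1$. Hence a positive solution exists for all small $(\eta,\delta)$ and can be chosen continuously.

As $\eta\to0$, the objective converges uniformly to
$$G(Q)=\sum_kt_k\|Q^Te_k\|_1+\delta\sum_a\|Q^Ta\|_1,$$
where $t_k\ge1/2$ for small $\delta$. The function $G$ takes the same value at all signed permutations. If $\Pi$ is one nearest to $Q$, then
$$G(Q)-G(\Pi)\ge\tfrac12(\|Q\|_1-\ell)-C\delta\|Q-\Pi\|_F.$$
Moreover $\|Q\|_1-\ell\ge c\|Q-\Pi\|_F$ on $O(\ell)$ for some $c>0$. Near $\Pi$ this holds because the entries on $\operatorname{supp}\Pi$ change only to second order. Elsewhere it holds by compactness. Fix $\delta$ so small that the signed permutations are the only minimizers of $G$.

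The slack of $Q=I+\Delta$ is at least
$$\delta\sum_i\sum_{a\in\mathcal A_i}|\langle a,\Delta_i\rangle|\ge c'\operatorname{dist}(\Delta,\mathcal L),$$
with $c'>0$ independent of $\eta$. By (5) and Lemma 5, $I$ is the unique minimizer in a neighborhood independent of $\eta$. So for small $\eta$, the global minimizers of (8) are exactly the signed permutations.

Finally, the multipliers at $I$ are unique. A difference $(\Lambda',M')$ has $\Lambda'$ supported on the zeros of $D$, so $M'e_i=D^T\lambda_i'\in L_i^\perp$. Then (T2) gives $M'=0$, and independence of each $\mathcal A_i$ gives $\Lambda'=0$. Since $\Lambda$ vanishes on the zeros of $D$, the argument in Step 4 of Lemma 6 shows that the zero pattern persists for all nearby matrices. ∎
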